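# The Depth–Rank Trade-off in Minimum-Norm ReLU Networks Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a suitably normalized dataset with nonnegative labels is fitted by a depth-$k$ ReLU network whose layers have Frobenius norm at most $B$. Timor, Vardi and Shamir proved that in every minimum-norm interpolant of depth $k'>k$, the average ratio between the spectral and Frobenius norms of the layers is at least $B^{-k/k'}$. We show that this bound is optimal for all $k$, $k'$ and $B$, up to an additive $O(\log k'/k')$, even when the labels are a linear function of the inputs. In our examples depth *raises* the rank. Below a threshold depth every layer of every optimum is nearly of rank one, and at the threshold every hidden layer has large stable rank. Their bound for classification, in contrast, can be improved. Writing $\beta=B^{k/k'}$, we lower its large-depth guarantee on the stable rank from $2\beta^2$ to $\beta^2+1$, and show that it cannot go below $\beta^2$.

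## 1 Introduction

Overparameterized neural networks can fit their training data in many ways, and much theoretical work asks which solutions training prefers. One proposed answer is that it prefers weight matrices of low rank. For deep linear classifiers this is a theorem (Ji and Telgarsky, 2019). For ReLU networks, the question is often approached through norm minimization, which is encouraged by weight decay and by gradient flow with exponentially-tailed losses (Lyu and Li, 2020).

Timor, Vardi and Shamir (2023) showed that in deep ReLU networks, minimal norm implies low stable rank. They pad a shallow "teacher" network with narrow layers to bound the Frobenius norms of the optimum from above, and use a single data point to bound its spectral norms from below. The guarantee takes effect at depth of order $k\log B$, where $k$ is the teacher's depth and $B$ bounds its layer norms.

There are reasons to suspect that this argument is wasteful. The padded network already has rank one in all but $k$ layers. A scalar function has a Jacobian of rank at most one, so the Jacobian does not force any layer to keep several directions. And if the teacher is a single neuron, high rank seems to have no use at all. Nevertheless, we show that the argument loses almost nothing. Our contributions are the following:

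- For interpolation, we prove that the bound $B^{-k/k'}$ is sharp over its whole parameter range, including the constant in the exponent. This holds for single-neuron teachers and arbitrarily large widths.

- We show that the stable rank of minimum-norm networks is not monotone in the depth. For every $L\ge3$ there is a linearly labeled dataset on which all optima of depth less than $L$ are nearly of rank one, while all optima of depth $L$ have arbitrarily large stable rank in every hidden layer.

- For margin maximization, we determine the worst-case stable rank at large depth up to an additive $1$. In particular, the multiplicative factor $2$ in the known bound is unnecessary.

### Additional Related Work

Jacot (2023a,b) related the large-depth cost of representing a function to notions of rank for nonlinear maps. These works include lower bounds on the cost of underestimating the rank, but those concern vector-valued targets with Jacobian rank above one. Networks whose early layers are linear by design have costs related to Schatten quasi-norms (Dai et al., 2021; Ongie and Willett, 2022). Our datasets force ordinary ReLU layers to act locally like such linear layers. Our Lemma 4 is in the spirit of the result of Jacot (2023b) that a nearly minimal norm determines the singular values of most layers.

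Our geometric construction builds on the depth hierarchy of Safran (2026). He places nested copies of a function in general position, so that the first layer of a narrow network is affine on most copies. That argument counts neurons. We need a version for unrestricted width, and a construction whose norm is optimal up to a factor $1+o(1)$. Separations between depths $2$ and $3$ in terms of norm appear in Ongie et al. (2020) and Parkinson et al. (2024). We are not aware of earlier examples matching the dependence on $B$, $k$ and $k'$ in the bounds of Timor et al.

**Organization.** Sec. 2 fixes notation and recalls the known bounds. Sec. 3 treats interpolation and Sec. 4 treats classification. Sec. 5 outlines the arguments, and the appendices contain complete proofs.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\log$ for the natural logarithm. A matrix $W$ has singular values $s_1(W)\ge s_2(W)\ge\cdots$, spectral norm $\|W\|_\sigma$ and Frobenius norm $\|W\|_F$. For $W\neq0$ let
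$$\rho(W):=\|W\|_\sigma/\|W\|_F .$$
The *stable rank* of $W$ is $\rho(W)^{-2}$. It lies between $1$ and the rank of $W$.

**Neural networks.** Let $\sigma(z)=\max\{0,z\}$. A network of depth $k'$ with parameters $\theta=[W_1,\dots,W_{k'}]$ computes the scalar function
$$N_\theta(\mathbf x)=W_{k'}\sigma(W_{k'-1}\cdots\sigma(W_1\mathbf x)).$$
It has width $m'$ if its hidden layers have $m'$ neurons. Narrower layers are padded with zeros. We set
$$\bar\rho(\theta):=\frac1{k'}\sum_{l=1}^{k'}\rho(W_l),\qquad P(\theta):=\prod_{l=1}^{k'}\|W_l\|_F .$$

**Optimization problems.** For a dataset $\{(\mathbf x_i,y_i)\}_{i=1}^n$ and a given depth and width, consider
$$\min_\theta\|\theta\|\quad\text{s.t.}\quad N_\theta(\mathbf x_i)=y_i\ \ \forall i,\tag{R}$$
$$\min_\theta\|\theta\|\quad\text{s.t.}\quad y_iN_\theta(\mathbf x_i)\ge1\ \ \forall i.\tag{C}$$
An *optimum* always means a global one. Rescaling the layers by positive factors with product $1$ preserves $N_\theta$. Hence, by AM–GM, an optimum has layers of equal Frobenius norm and minimizes $P$ among feasible networks.

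A dataset is *$(k,B)$-admissible* for either problem if the constraints are satisfied by a *teacher* of depth $k\ge2$ and some width $m\ge2$, whose layers have Frobenius norm at most $B$, and the following normalization holds:

- for (R), all $y_i\ge0$, and some example has $\|\mathbf x_i\|\le1\le y_i$;
- for (C), all $y_i\in\{\pm1\}$, and some example has $\|\mathbf x_i\|\le1$.

Admissibility forces $B\ge1$. Theorems 4 and 5 of Timor et al. (2023) state that on an admissible dataset, every optimum $\theta^*$ of depth $k'>k$ and width $m'\ge m$ satisfies
$$\bar\rho(\theta^*)\ge B^{-k/k'}\quad\text{for (R)},\tag{1}$$
$$\bar\rho(\theta^*)\ge\frac1{\sqrt2}\Big(\frac{\sqrt2}{B}\Big)^{k/k'}\sqrt{\frac{k'}{k'+1}}\quad\text{for (C)}.\tag{2}$$

## 3 The bound for minimum-norm interpolation cannot be improved

Our main result is that Eq. (1) describes the worst case.

**Theorem 1.** *Let $k'>k\ge2$ and $B\ge1$. There is a $(k,B)$-admissible dataset, with a teacher whose weight matrices all have rank one, such that at every sufficiently large width, every depth-$k'$ optimum $\theta^*$ of (R) satisfies*
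$$\bar\rho(\theta^*)\le B^{-k/k'}+\frac{5+\log\min\{k',\,3+(k\log B)^2\}}{k'} .$$

For example, fix $c\in(0,1)$ and let $B\to\infty$. By Eq. (1) and Thm. 1, the depth needed to guarantee $\bar\rho\ge c$ is
$$(1+o(1))\,\frac{k\log B}{\log(1/c)} .$$
At much larger depths, the worst-case value of $1-\bar\rho$ is $(1+o(1))\,k\log B/k'$.

Thm. 1 follows from a more detailed statement, which controls individual layers at all depths on a single dataset.

**Theorem 2.** *Let $L\ge3$, $\beta\ge1$, $M\ge4$ and $\epsilon>0$, and put $d=L+\lceil\beta^2\rceil$. There are a vector $\mathbf w\in\mathbb R^d$ with $\|\mathbf w\|=M\beta^L$, a finite dataset with $y_i=\mathbf w^\top\mathbf x_i\ge0$ that contains an example with $\|\mathbf x_i\|\le1=y_i$, and a number $m_0$, such that:*

*(i) If $2\le k'<L$, then at every width, every layer of every depth-$k'$ optimum of (R) has stable rank at most $1+\epsilon$.*

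*(ii) If $k'\ge L$, then at every width $m'\ge m_0$, every depth-$k'$ optimum of (R) satisfies*
$$\sum_{l=1}^{L-1}\Big(\rho(W_l^*)-\frac1\beta\Big)^2\le\frac5M .$$

For large $M$, passing from depth $L-1$ to depth $L$ thus moves the stable rank of every hidden layer from about $1$ to about $\beta^2$. Taking $M=5\beta^2$ gives stable rank at least $\frac14(\|\mathbf w\|/5)^{2/(L+2)}$ in each of these layers. So at fixed depth, all hidden layers can have stable rank polynomial in the teacher's norm.

Like Eq. (1), these results concern global optima and do not describe the trajectory of gradient flow. The sample size and the width $m_0$ are very large, and we have not tried to optimize them. Neither quantity appears in Eq. (1).

## 4 A nearly sharp bound for margin maximization

The factor $1/\sqrt2$ in Eq. (2) comes from using two equally strong channels to pass a signed number through ReLU layers. With logarithmically many additional neurons, one of the two channels can be made much cheaper.

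**Theorem 3.** *Consider a dataset of size $n$ that is $(k,B)$-admissible for (C), with a teacher of width $m$. Every optimum $\theta^*$ of depth $k'>k$ and width $m'\ge m+2\lceil2\log(2n)\rceil$ satisfies*
$$\bar\rho(\theta^*)\ge\frac1{\sqrt{1+B^{2k/k'}}}-\frac6{k'} .$$

The construction of Thm. 2 limits any further improvement.

**Theorem 4.** *Let $k'>k\ge2$ and $(B/\sqrt2)^k\ge4$. There is a linearly separable $(k,B)$-admissible dataset such that at every sufficiently large width, every depth-$k'$ optimum $\theta^*$ of (C) satisfies*
$$\bar\rho(\theta^*)\le\Big(\frac{\sqrt2}{B}\Big)^{k/k'}+\frac4{\sqrt{k'}} .$$

To compare the bounds, fix $k$ and $\beta>1$, and let $k'\to\infty$ with $B^{k/k'}=\beta$. Eq. (2) bounds the averaged stable rank $\bar\rho^{-2}$ by $2\beta^2+o(1)$. Thms. 3 and 4 place its worst case, for wide networks, between $\beta^2-o(1)$ and $\beta^2+1+o(1)$. We do not close this last additive gap.

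## 5 Proof ideas

### 5.1 Theorems 1, 2 and 4

The dataset offers two ways to compute the label. The first is to read an input coordinate that holds the label divided by $T$. This is the linear teacher, and it has $P=T$ at every depth.

The second uses the remaining coordinates. The inputs form many tiny clusters, and within each cluster the label is $\sum_{j\le r}c_j\sigma(v_j)$, where $\mathbf v\in\mathbb R^r$ is the offset from the cluster's center. The centers are arranged in $L-2$ nested levels, each following a very slightly bent curve. A network can undo one level per layer at almost no cost in norm. It must meanwhile carry $\mathbf v$ along, which costs a factor $\beta\approx\sqrt r$ per layer. This route has depth $L$ and $P\approx\beta^L$. We take $T$ somewhat larger than $\beta^L$.

It remains to exclude every other network. Any hyperplane passes near only a few points of a bent curve. Hence each level makes one more layer nearly affine on a typical cluster, whatever the width. After $L-2$ levels, the pre-activations of layer $L-1$ are approximately $A\mathbf v$ plus a function of the label coordinate, where $A$ is a product of the weight matrices and activation masks.

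A network of depth less than $L$ must therefore rely on the label coordinate, which forces it to be nearly of rank one. A deeper optimum has too small a norm to get much from that coordinate. It must produce all $r$ kinks of the target from $A\mathbf v$, so $A$ has $r$ large singular values. The norm budget then leaves the factors of $A$ almost no freedom.

### 5.2 Theorem 3

If $c(\mathbf x)\ge1$ on the data and $N$ is the teacher, then $\sigma(N+c)-c$ also has margin $1$. The channel that carries $c$ need not pay for the teacher's norm. We obtain $c$ from random projections of the first layer of the optimum itself. If the optimum has small spectral norms, then $c$ is cheap, and so the optimum has small Frobenius norms too.

## A Proof of Thm. 1

Put $\Lambda=k\log B$ and $L=\min\{k',\max\{3,\lceil\Lambda^2\rceil\}\}$. Since $3\le L\le\min\{k',3+\Lambda^2\}$, it suffices to obtain
$$k'\bar\rho(\theta^*)\le k'e^{-\Lambda/k'}+5+\log L.\tag{3}$$
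If $B^k<5L$, the right side is at least $k'$, and the one-point dataset $\{(1,1)\}$ works.

Otherwise apply Thm. 2 with $M=5L$ and $\beta^L=B^k/M$, so that $\|\mathbf w\|=B^k$. As the labels are nonnegative, they are fitted by a single path of depth $k$ with first weight vector $B\mathbf w/\|\mathbf w\|$ and later weights $B$. Padded to width $2$, this is the required teacher.

By part (ii) and Cauchy–Schwarz, $\sum_{l<L}\rho(W_l^*)\le L/\beta+1$. The other $k'-L+1$ ratios are at most $1$. Moreover,
$$\beta^{-1}-e^{-\Lambda/L}=\beta^{-1}(1-M^{-1/L})\le(\log M)/L.\tag{4}$$
Therefore
$$k'\bar\rho(\theta^*)\le k'-L+Le^{-\Lambda/L}+\log(5L)+2 .$$
If $L=k'$, this gives Eq. (3). If $L<k'$, then $L\ge\Lambda^2$, so $Le^{-\Lambda/L}\le L-\Lambda+\frac12$. Eq. (3) then follows from $k'-\Lambda\le k'e^{-\Lambda/k'}$. ∎

## B Proof of Thm. 2

### B.1 The dataset

**Constants.** Let $r=\lceil\beta^2\rceil$, $K=L-2$ and $D=K+r$. Choose $1=\mu_1\ge\dots\ge\mu_r>0$ with $\sum_j\mu_j^2=\beta^2$. Define
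$$c_j=\mu_j^L,\qquad C=\operatorname{diag}(c_1,\dots,c_r),\qquad\varphi(\mathbf v)=\sum_{j=1}^rc_j\sigma(v_j).$$
The function $\varphi$ is $\beta$-Lipschitz. Set
$$T=M\beta^L/\sqrt2,\qquad P_0=(1+\nu)\beta^L,\qquad\alpha=1-P_0/T-\nu .$$
Here $\nu>0$ is small enough that $\alpha>0$ and
$$2\log\frac{P_0}{\alpha\beta^L}\le\frac5M.\tag{5}$$
This is possible because at $\nu=0$ the left side is at most $2\sqrt2/(M-\sqrt2)<5/M$.

We use three more small parameters, chosen in this order:

1. $\eta\in(0,1/D]$ is given by Lemma 1.
2. $\tau\in(0,1)$ is sufficiently small in terms of $L,\beta,M,\epsilon$.
3. $\delta>0$ is chosen after the cells below.

Constants in $O(\cdot)$ depend only on $L,\beta,M$.

**Cells.** For $0\le j\le K$ let $E_j=\{\mathbf p\in\mathbb R^D:p_1=\dots=p_j=0\}$. We identify $E_K$ with $\mathbb R^r$. For $j\in[K]$ and $t\in[0,1]$ let
$$\gamma_j(t)=(0,\dots,0,\,t,\,\eta t^2,\dots,\eta t^{D-j+1})\in E_{j-1},$$
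with $t$ in coordinate $j$. Then $\|\gamma_j(t)\|\le2$. Given a positive integer $n_j$, choose $\kappa_j\in(0,1]$ with the following property.

> $(*)$ If $\ell$ is an affine function on $E_{j-1}$ whose gradient has norm $1$, then $|\ell(\gamma_j(i/n_j))|\le5\kappa_j$ for at most $D$ indices $i\in[n_j]$.

Such a $\kappa_j$ exists. For a unit vector $\mathbf a\in E_{j-1}$, the polynomial $\mathbf a^\top\gamma_j(t)$ is nonconstant and has degree at most $D$. Its values at any $D+1$ of the nodes $i/n_j$ therefore have positive spread. By compactness, the spread is bounded below uniformly in $\mathbf a$ and in the choice of nodes.

Define $\tau_0=0$ and $\tau_j=2\tau_{j-1}/\kappa_j+(D+1)/n_j$. This sequence increases, and
$$\tau_K=\sum_{j=1}^K\frac{D+1}{n_j}\prod_{l=j+1}^K\frac2{\kappa_l}.$$
Choosing $n_K,\kappa_K,n_{K-1},\kappa_{K-1},\dots$ in that order, we ensure $\tau_K\le\tau$. Let
$$R_1=1,\qquad R_{j+1}=\kappa_jR_j/3,\qquad U=\min_{j\in[K]}\kappa_jR_j/n_j .$$

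For each $(i_1,\dots,i_j)\in[n_1]\times\dots\times[n_j]$ we define a *cell of level $j$*. It is the closed ball of radius $3R_{j+1}$ in $\mathbf p+E_j$ with center
$$\mathbf p=\sum_{l\le j}R_l\gamma_l(i_l/n_l).$$
A cell of level $j-1$ has $n_j$ children. It contains them, since $2R_j+\kappa_jR_j\le3R_j$. Cells of level $K$ are called *leaves*.

**Examples.** Inputs have the form $(\mathbf p,b,h)\in\mathbb R^D\times\mathbb R\times\mathbb R=\mathbb R^d$. Let $\psi=\varphi-\chi$, where $\chi=0$ for Thm. 2 and $\chi=\tau$ for Thm. 4. In $\mathbb R^r$, write $\mathbf 1=(1,\dots,1)$ and $\mathbf v^\circ=(1,0,\dots,0)$. For a leaf center $\mathbf p$ and $\|\mathbf v\|\le1$, put
$$\xi_{\mathbf p}(\mathbf v)=\big(\mathbf p+\delta(\mathbf 1+\mathbf v),\ 1,\ \delta\psi(\mathbf v)/T\big),\qquad\xi^\circ=(\mathbf v^\circ,\,0,\,1/T).$$
We take $\delta\le\min\{\delta_0,\,U,\,3R_{K+1}/(\sqrt r+1)\}$, with $\delta_0$ from Lemma 1. Then the first component of $\xi_{\mathbf p}(\mathbf v)$ lies in the leaf. Its last component lies in $[-U,U]$, because $|\psi(\mathbf v)|\le\beta\le T$.

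Let $X$ be a finite $\tau$-net of the closed unit ball of $\mathbb R^r$ that contains $\mathbf 0$ and $\pm\mathbf v^\circ$. The dataset consists of $(\xi^\circ,1)$ and all pairs $(\xi_{\mathbf p}(\mathbf v),\delta\varphi(\mathbf v))$, where $\mathbf p$ is a leaf center and $\mathbf v\in X$.

Every label equals $Th$. After dividing all inputs by $\sqrt2$, the labels are given by a vector of norm $\sqrt2T=M\beta^L$, and $\|\xi^\circ/\sqrt2\|\le1$. This division only multiplies the optima by a scalar, so we analyze the dataset without it.

### B.2 A network of depth $L$ with small norm

**Lemma 1.** *There are $\eta,\delta_0>0$, depending only on $L,\beta,M$, with the following property. For every choice of the cells, every $\chi\in[0,1]$ and every $\delta\le\delta_0$, some depth-$L$ network with $P\le P_0$ maps $\xi^\circ$ to $1$ and each $\xi_{\mathbf p}(\mathbf v)$ to $\delta\psi(\mathbf v)$.*

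*Proof.* Write the piecewise linear interpolant of $\gamma_j(t)-t\mathbf e_j$ at the nodes $0,1/n_j,\dots,1$ as $\sum_{i=0}^{n_j-1}\mathbf a_{j,i}\,\sigma(t-i/n_j)$. Each coordinate is convex and nondecreasing, with slope at most $\eta D$. So the $\mathbf a_{j,i}$ have nonnegative entries and
$$\sum_i\|\mathbf a_{j,i}\|\le\eta D^2,$$
regardless of $n_j$. For $\mathbf q\in\mathbb R^{D+1}$ define
$$\Gamma_j(\mathbf q)=\sum_i(\mathbf a_{j,i},0)\,\sigma\big(q_j-R_j(i/n_j)\,q_{D+1}\big).$$
Let $\mathbf q^{(0)}$ be the input without its coordinate $h$, and let $\mathbf q^{(j)}=\mathbf q^{(j-1)}-\Gamma_j(\mathbf q^{(j-1)})$.

On the input $\xi_{\mathbf p}(\mathbf v)$ with $\mathbf p=\sum_lR_l\gamma_l(t_l)$, induction on $j$ gives
$$\mathbf q^{(j)}=\Big(\sum_{l\le j}R_lt_l\mathbf e_l+\sum_{l>j}R_l\gamma_l(t_l)+\delta(\mathbf 1+\mathbf v),\ 1\Big).$$
Indeed, coordinate $j$ of $\mathbf q^{(j-1)}$ is $R_jt_j$, and $t_j$ is a node. On the input $\xi^\circ$ every $\Gamma_j$ vanishes. In both cases all the vectors $\mathbf q^{(j)}$ have nonnegative entries.

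For $\zeta\in(0,1)$ let $S=\operatorname{diag}(\zeta I_K,\mu_1,\dots,\mu_r,\zeta)$. By balancing the incoming and outgoing weights of each neuron, we can write $S^j\Gamma_j(S^{1-j}\mathbf q)=F_j\sigma(H_j\mathbf q)$ with
$$\|F_j\|_F^2=\|H_j\|_F^2\le\sqrt2\,\eta D^2\|S^{-1}\|_\sigma^K .$$
Since $\mathbf q^{(j-1)}$ is nonnegative,
$$S^j\mathbf q^{(j)}=[\,I,\,-F_j\,]\ \sigma\Big(\begin{bmatrix}S\\H_j\end{bmatrix}S^{j-1}\mathbf q^{(j-1)}\Big).$$

Let $W_1$ drop $h$ and apply $\begin{bmatrix}S\\H_1\end{bmatrix}$. For the remaining layers take
$$W_j=\begin{bmatrix}S\\H_j\end{bmatrix}[\,I,\,-F_{j-1}\,]\ \ (2\le j\le K),\qquad W_{L-1}=Z\,[\,I,\,-F_K\,],\qquad W_L=(\mu_1,\dots,\mu_r,-\sqrt\delta\,\chi).$$
Here $Z$ has the rows $\mu_j\mathbf e_{K+j}^\top-\delta\mu_j^{L-1}\zeta^{-K}\mathbf e_{D+1}^\top$ for $j\in[r]$, and a last row $\sqrt\delta\,\zeta^{-K}\mathbf e_{D+1}^\top$. The network outputs
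$$\sum_jc_j\,\sigma\big(q^{(K)}_{K+j}-\delta b\big)-\delta\chi b,$$
which has the required values.

As $\eta,\delta\to0$ with $\zeta$ fixed, every layer has squared Frobenius norm at most $\beta^2+(K+1)\zeta^2+o(1)$, uniformly in the cells and in $\chi$. Choosing $\zeta$ small, and then $\eta$ and $\delta_0$ small, gives $P\le P_0$. ∎

### B.3 Early layers are nearly affine on a typical leaf

For a cell $Q$ of level $j$ and a Lipschitz function $g:\mathbb R^d\to\mathbb R$, define
$$\operatorname{dev}_Q(g)=\min_{\mathbf a\in E_j}\ \sup_{|h|\le U}\ \operatorname{Lip}_Q\big(\mathbf p\mapsto g(\mathbf p,1,h)-\mathbf a^\top\mathbf p\big),$$
where $\operatorname{Lip}_Q$ is the Lipschitz constant on $Q$. This is a seminorm. It vanishes on linear functions, is at most the Lipschitz constant of $g$, and does not increase when $Q$ is replaced by a child.

**Lemma 2.** *Let $Q$ be a cell of level $j-1$ with children $Q_1,\dots,Q_{n_j}$, and let $z:\mathbb R^d\to\mathbb R$ be $\lambda$-Lipschitz. Then*
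$$\frac1{n_j}\sum_i\operatorname{dev}_{Q_i}(\sigma\circ z)\le\frac2{\kappa_j}\operatorname{dev}_Q(z)+\frac{D+1}{n_j}\lambda .$$

*Proof.* Write $\kappa=\kappa_j$, $R=R_j$ and $e=\operatorname{dev}_Q(z)$. Let $\mathbf a$ attain the minimum that defines $e$, and put $G=\|\mathbf a\|$.

Suppose first that $G\le e/\kappa+\lambda/n_j$. For each $|h|\le U$, both $z(\cdot,1,h)$ and its positive part are $(G+e)$-Lipschitz on $Q$. Since $G+e\le2e/\kappa+\lambda/n_j$, the claim follows.

Now suppose that $G>e/\kappa+\lambda/n_j$. Let $\mathbf p_0$ be the center of $Q$, and let $\ell(\mathbf p)=z(\mathbf p_0,1,0)+\mathbf a^\top(\mathbf p-\mathbf p_0)$. For $\mathbf p\in Q$ and $|h|\le U$,
$$|z(\mathbf p,1,h)-\ell(\mathbf p)|\le3Re+\lambda U\le4\kappa RG .$$
Each child has radius $\kappa R$. So if $z$ has a zero in $Q_i\times\{1\}\times[-U,U]$, then $|\ell|\le5\kappa RG$ at the center of $Q_i$. By $(*)$, applied to $\ell(\mathbf p_0+R\,\cdot)/(RG)$, this happens for at most $D$ children. Each of these contributes at most $\lambda$ to the sum. On the other children $z$ has constant sign, so $\sigma\circ z$ equals $z$ or $0$ there and contributes at most $e$. ∎

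Consider any network $\theta$ of depth $k'$. Let $z_{l,i}$ be the pre-activation of neuron $i$ in layer $l$, viewed as a function of the input. Let $\boldsymbol\lambda_1$ be the vector of row norms of $W_1$, and let $\boldsymbol\lambda_l=|W_l|\boldsymbol\lambda_{l-1}$, with absolute values taken entrywise. Then $z_{l,i}$ is $\lambda_{l,i}$-Lipschitz, and the scalar $\lambda_{k'}$ is at most $P(\theta)$.

**Lemma 3.** *If $l\le\min\{k',L-1\}$ and $Q$ is a uniformly random leaf, then $\mathbb E\operatorname{dev}_Q(z_{l,i})\le\tau\lambda_{l,i}$ for every $i$.*

*Proof.* We show that $\mathbb E\operatorname{dev}(z_{l,i})\le\tau_{l-1}\lambda_{l,i}$ on a random cell of level $l-1$. For $l=1$, the function is linear. Suppose that the bound holds for some $l\le K$. Lemma 2 gives $\mathbb E\operatorname{dev}(\sigma\circ z_{l,i})\le\tau_l\lambda_{l,i}$ on a random cell of level $l$, and the triangle inequality gives the bound for $l+1$. Finally, passing to leaves cannot increase the deviation, and $\tau_{l-1}\le\tau$. ∎

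### B.4 Proof of part (i)

Let $\theta$ be an optimum of depth $k'\le L-1$. A single path computing $Th$ is feasible, so $P(\theta)\le T$. By Lemma 3, some leaf $Q$, with center $\mathbf p$, has $\operatorname{dev}_Q(N_\theta)\le\tau T$. Let $\mathbf a$ attain the minimum in this deviation.

The examples $\xi_{\mathbf p}(\mathbf 0)$ and $\xi_{\mathbf p}(-\mathbf v^\circ)$ both have $h=0$ and label $0$. Thus $|\mathbf a^\top\mathbf v^\circ|\le\tau T$, and so
$$N_\theta\big(\mathbf p+\delta(\mathbf 1+\mathbf v^\circ),\,1,\,0\big)\le2\delta\tau T .$$
This input is at distance $\delta/T$ from $\xi_{\mathbf p}(\mathbf v^\circ)$, whose label is $\delta$. Hence
$$\prod_l\|W_l\|_\sigma\ge\operatorname{Lip}(N_\theta)\ge T(1-2\tau T).$$
It follows that $\prod_l\rho(W_l)\ge1-2\tau T$. All factors are at most $1$, so each is at least $1-2\tau T$. This proves (i) for small $\tau$. ∎

### B.5 Proof of part (ii)

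Let $m_0$ be the width of the network in Lemma 1. The labels are nonnegative, so that network extends to any depth $k'\ge L$ by appending single neurons with weight $1$. Thus an optimum $\theta$ has $P(\theta)\le P_0$.

**A local decomposition.** This step uses only $k'\ge L$ and $P(\theta)\le P_0$. Write $z_i=z_{L-1,i}$ and $\lambda_i=\lambda_{L-1,i}$, and set
$$\boldsymbol\omega^\top=|W_{k'}|\cdots|W_L|,\qquad P'=\prod_{l\ge L}\|W_l\|_F .$$
Then $\|\boldsymbol\omega\|\le P'$ and $\sum_i\omega_i\lambda_i\le P_0$. By Lemma 3 there is a leaf $Q$, with center $\mathbf p$, on which the deviations $e_i=\operatorname{dev}_Q(z_i)$ satisfy
$$\sum_i\omega_ie_i\le\tau P_0 .$$

The activation pattern is constant on some nonempty relatively open subset of $Q\times\{1\}\times\{0\}$. There, the Jacobian of $(z_i)_i$ along $E_K$ is
$$A=W_{L-1}\Sigma_{L-2}W_{L-2}\cdots\Sigma_1W_1\Pi,\tag{6}$$
where the $\Sigma_l$ are diagonal $0/1$ matrices and $\Pi$ is the inclusion of $E_K$ in $\mathbb R^d$.

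Row $\mathbf a_i$ of $A$ is within distance $e_i$ of the minimizer in $\operatorname{dev}_Q(z_i)$. So for every $|h|\le U$, the function $z_i(\cdot,1,h)-\mathbf a_i^\top(\cdot)$ is $2e_i$-Lipschitz on $Q$. Let $\xi'(\mathbf v)=(\mathbf p+\delta\mathbf 1,\,1,\,\delta\psi(\mathbf v)/T)$. For $\|\mathbf v\|\le1$ we obtain
$$\big|z_i(\xi_{\mathbf p}(\mathbf v))-z_i(\xi'(\mathbf v))-\delta\,\mathbf a_i^\top\mathbf v\big|\le2\delta e_i.\tag{7}$$

**A lower bound on $A$.** We use a discrete version of the univariate cost of Savarese et al. (2019). For a sequence $g=(g_0,\dots,g_{r+1})$, let
$$(\Delta g)_t=\sum_{t':\,|t'-t|=1}(g_t-g_{t'}),\qquad V(g)=\sum_t\sigma\big((\Delta g)_t\big)=\tfrac12\|\Delta g\|_1 .$$
The last equality holds because the entries of $\Delta g$ sum to zero. Thus $V$ is a seminorm that vanishes on constants, and $V(g)\le2(r+1)\|g\|_\infty$.

We also have $V(\sigma(g))\le V(g)$, a discrete form of Kato's inequality. Indeed, $(\Delta\sigma(g))_t\le0$ if $g_t\le0$, and $(\Delta\sigma(g))_t\le(\Delta g)_t$ if $g_t>0$.

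Fix a unit vector $\mathbf u\in\mathbb R^r$. For $t=0,\dots,r+1$, let $\mathbf v^{(t)}$ have coordinates $u_j(t-j)/r$. These points lie in the unit ball. We apply $V$ to functions of $\mathbf v$ by evaluating them along this sequence.

A linear function has $V(\mathbf a^\top\mathbf v)=|\mathbf a^\top\mathbf u|/r$. The vector $\Delta\sigma(v_j)$ equals $-|u_j|/r$ at $t=j$, equals $|u_j|/r$ at one endpoint, and is zero elsewhere. Hence
$$V(\varphi)=\|C\mathbf u\|_1/r .$$

Only the last coordinate of $\xi'$ varies with $\mathbf v$. Applying the triangle inequality and $V(\sigma(g))\le V(g)$ layer by layer gives $V(z_i\circ\xi')\le\lambda_i\delta V(\varphi)/T$. The same reasoning for layers $L,\dots,k'$, together with Eq. (7) and Cauchy–Schwarz, gives
$$V(N_\theta\circ\xi_{\mathbf p})\le\sum_i\omega_iV(z_i\circ\xi_{\mathbf p})\le\frac\delta r\Big(\frac{P_0}T\|C\mathbf u\|_1+P'\|A\mathbf u\|\Big)+O(\delta\tau).$$

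On the other hand, $N_\theta\circ\xi_{\mathbf p}-\delta\varphi$ vanishes on the $\tau$-net $X$ and is $(2P_0+\beta)\delta$-Lipschitz. Therefore
$$V(N_\theta\circ\xi_{\mathbf p})\ge\frac\delta r\|C\mathbf u\|_1-O(\delta\tau).$$
Combining the two bounds yields $P'\|A\mathbf u\|\ge(1-P_0/T)\|C\mathbf u\|_1-O(\tau)$. Since $\|C\mathbf u\|_1\ge c_r$, the error is at most $\nu\|C\mathbf u\|_1$ for small $\tau$. By homogeneity,
$$P'\|A\mathbf u\|\ge\alpha\|C\mathbf u\|_1\qquad\text{for all }\mathbf u\in\mathbb R^r .$$
Part (ii) now follows from Eq. (5) and the next lemma. ∎

**Lemma 4.** *Let $P(\theta)\le P_0$ and let $A$ have the form in Eq. (6). If $\alpha'>0$ and $P'\|A\mathbf u\|\ge\alpha'\|C\mathbf u\|_1$ for all $\mathbf u$, then*
$$\sum_{l<L}\big(\rho(W_l)-1/\beta\big)^2\le2\log\frac{P_0}{\alpha'\beta^L}.$$

*Proof.* The matrix $A$ is injective, so $Y=CA^\dagger$ satisfies $YA=C$, where $A^\dagger$ is the pseudoinverse. For every $\mathbf z$,
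$$\|Y\mathbf z\|_1\le(P'/\alpha')\|AA^\dagger\mathbf z\|\le(P'/\alpha')\|\mathbf z\| .$$
Hence $\|Y^\top\mathbf s\|\le P'/\alpha'$ for every $\mathbf s\in\{\pm1\}^r$. Averaging the square over $\mathbf s$ gives $\|Y\|_F\le P'/\alpha'$.

Put $Y_l=W_l$ for $l<L$ and $Y_L=Y$, so that $\prod_{l\le L}\|Y_l\|_F\le P_0/\alpha'$. Horn's inequality states that the product of the $j$ largest singular values is submultiplicative (Horn and Johnson, 1991, Thm. 3.3.4). As $\Sigma_l$ and $\Pi$ are contractions, the identity $C=YA$ gives
$$\prod_{i\le j}c_i\le\prod_{l=1}^L\prod_{i\le j}s_i(Y_l)\qquad(j\in[r]).$$

Let $\pi_i=\mu_i^2/\beta^2$ and $\pi_{l,i}=s_i(Y_l)^2/\|Y_l\|_F^2$. Since $c_i^2=(\beta^2\pi_i)^L$, we obtain
$$\sum_{i\le j}\sum_{l=1}^L\log\frac{\pi_i}{\pi_{l,i}}\le2j\log\frac{P_0}{\alpha'\beta^L}.$$
Multiply by $\pi_j-\pi_{j+1}\ge0$, where $\pi_{r+1}=0$, and sum over $j$. Because $\sum_jj(\pi_j-\pi_{j+1})=1$, the result is
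$$\sum_{l=1}^L\sum_{i=1}^r\pi_i\log\frac{\pi_i}{\pi_{l,i}}\le2\log\frac{P_0}{\alpha'\beta^L}.$$
Finally, $\log t\ge2(1-t^{-1/2})$ and $\sum_i\pi_{l,i}\le1$. So the inner sum is at least
$$2-2\sum_{i\le r}\sqrt{\pi_i\pi_{l,i}}\ \ge\ \sum_{i\le r}\big(\sqrt{\pi_i}-\sqrt{\pi_{l,i}}\big)^2\ \ge\ \big(1/\beta-\rho(Y_l)\big)^2 .$$
Dropping the term $l=L$ completes the proof. ∎

## C Proof of Thm. 3

Write $L=k'$ and $a=B^{k/L}$. Let $N$ be the teacher, and let $B^*$ be the common Frobenius norm of the layers of $\theta^*$. Define
$$Z=\Big(\prod_{l\ge2}\|W_l^*\|_\sigma\Big)W_1^*,\qquad G=\|Z\|_F .$$
Then $\|Z\mathbf x_i\|\ge|N_{\theta^*}(\mathbf x_i)|\ge1$ for all $i$. Some input has norm at most $1$, so $G\ge1$.

**A function that is at least $1$ on the data.** Let $J=\lceil2\log(2n)\rceil$. For $j\in[J]$ let $\mathbf u_j=Z^\top\mathbf g_j$, where the $\mathbf g_j$ are independent standard Gaussian vectors. Each event $|\mathbf u_j^\top\mathbf x_i|\ge\frac12$ has probability at least $0.6$.

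By Hoeffding's inequality, for fixed $i$, fewer than $J/10$ of these events occur with probability at most $e^{-J/2}\le1/(2n)$. By Markov's inequality, $\sum_j\|\mathbf u_j\|^2>4JG^2$ with probability at most $1/4$. Fix an outcome that avoids all these failures. Then
$$c(\mathbf x):=\frac{20}J\sum_j\big(\sigma(\mathbf u_j^\top\mathbf x)+\sigma(-\mathbf u_j^\top\mathbf x)\big)$$
is nonnegative and is at least $1$ on the data. It is a depth-$2$ network of width $2J$ with $P\le80G$. Put $g=(80G)^{1/L}$.

**A competing network.** We claim that
$$(B^*)^2\le a^2+(1+1/L)\,g^2.\tag{8}$$
Multiply the teacher's layers by $a/B$. They now have Frobenius norm at most $a$, and the pre-activation in layer $k$ is $a^{k-L}N$.

If $g>a$, we follow Timor et al. Add the negation of this neuron to layer $k$, continue with layers $aI_2$, and end with $a(1,-1)$. This computes $N$ with squared layer norms at most $2a^2$, which proves Eq. (8).

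If $g\le a$, continue the teacher as a single path with weights $a$. In parallel, run a depth-$L$ network for $c$ whose layers have Frobenius norm at most $g$ and whose pre-activation in each layer $l\ge2$ is $g^{l-L}c$. In layer $k$, add $(g/a)^{L-k}$ times the second branch's pre-activation to that of the first, which becomes $a^{k-L}(N+c)$. The added weights have squared norm at most $g^2$.

Subtracting the two branches at the output gives
$$\sigma(N+c)-c=\max\{N,-c\},$$
which has margin at least $1$ on every example. This network has width at most $m+2J$ and squared norm at most $La^2+(L+1)g^2$. Eq. (8) follows.

**Conclusion.** By Eq. (8) and $G\ge1$,
$$(B^*)^2/G^{2/L}\le a^2+(1+1/L)\,80^{2/L}\le e^{10/L}(1+a^2).$$
The $L$ numbers $1,\rho(W_2^*),\dots,\rho(W_L^*)$ have product $G/(B^*)^L$. By AM–GM,
$$\bar\rho(\theta^*)\ge\frac{G^{1/L}}{B^*}-\frac1L\ge\frac{e^{-5/L}}{\sqrt{1+a^2}}-\frac1L\ge\frac1{\sqrt{1+a^2}}-\frac6L .\qquad∎$$

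## D Proof of Thm. 4

Use the construction of Appendix B.1 with $L=k'$, $M=4$, $\beta^L=(B/\sqrt2)^k/4$ and $\chi=\tau$. The dataset consists of $(\xi^\circ,1)$ and the examples
$$\Big(\frac{\xi_{\mathbf p}(\mathbf v)}{\delta|\psi(\mathbf v)|},\ \operatorname{sign}\psi(\mathbf v)\Big),$$
where $\mathbf p$ is a leaf center, $\mathbf v\in X$ and $\psi(\mathbf v)\ne0$.

Again every label equals $Th$. After dividing the inputs by $\sqrt2$, we have $y_i=\mathbf w^\top\mathbf x_i$ with $\|\mathbf w\|=(B/\sqrt2)^k$, and one input has norm at most $1$. The function $\sigma(\mathbf w^\top\mathbf x)-\sigma(-\mathbf w^\top\mathbf x)$ is computed by two parallel paths of depth $k$ with layer norms $B$. So the dataset is linearly separable and admissible. As before, we analyze it without the division.

By Lemma 1, an optimum $\theta$ of sufficient width has $P(\theta)\le P_0$. The local decomposition of Appendix B.5 therefore provides a leaf center $\mathbf p$ and a matrix $A$ satisfying Eqs. (6) and (7).

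Let $\mathbf u$ be a unit vector. Since $\varphi(\mathbf u)+\varphi(-\mathbf u)=\|C\mathbf u\|_1$, we may change its sign so that $\varphi(\mathbf u)\ge\|C\mathbf u\|_1/2\ge c_r/2$. Choose $\mathbf v\in X$ within distance $\tau$ of $\mathbf u$. For small $\tau$ we have $\psi(\mathbf v)>0$, whereas $\psi(\mathbf 0)=-\tau$.

By homogeneity, the margin constraints give $N_\theta(\xi_{\mathbf p}(\mathbf v))\ge\delta\psi(\mathbf v)$ and $N_\theta(\xi_{\mathbf p}(\mathbf 0))\le-\delta\tau$. Also, $\|\xi'(\mathbf v)-\xi_{\mathbf p}(\mathbf 0)\|=\delta\varphi(\mathbf v)/T$. Using Eq. (7),
$$\delta\varphi(\mathbf v)\le\sum_i\omega_i\big|z_i(\xi_{\mathbf p}(\mathbf v))-z_i(\xi_{\mathbf p}(\mathbf 0))\big|\le\delta\Big(\frac{P_0}T\varphi(\mathbf v)+P'\|A\mathbf v\|+2\tau P_0\Big).$$
Since $P'\|A\|_\sigma\le P_0$ and $\varphi$ is $\beta$-Lipschitz, for small $\tau$ we obtain
$$P'\|A\mathbf u\|\ge(1-P_0/T)\,\varphi(\mathbf u)-O(\tau)\ge\frac\alpha2\|C\mathbf u\|_1 .$$

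Lemma 4 with $\alpha'=\alpha/2$ and Eq. (5) now give
$$\sum_{l<L}\big(\rho(W_l)-1/\beta\big)^2\le\tfrac54+2\log2<3 .$$
As in Eq. (4), $1/\beta\le(\sqrt2/B)^{k/L}+(\log4)/L$. By Cauchy–Schwarz and $L\ge3$,
$$\bar\rho(\theta)\le\frac1\beta+\frac1L+\sqrt{\frac3L}\le\Big(\frac{\sqrt2}B\Big)^{k/L}+\frac4{\sqrt L}.\qquad∎$$
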